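\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\D}{\mathcal D}
\newcommand{\Hh}{\mathcal H}

\title{Which Claims Rules Have an Enforcement Foundation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two claim levels, constrained equal awards (CEA) is the claims rule that is cheapest to enforce in dominant strategies by perfect, simultaneous audits (Ertemel, 2026). We determine how far this conclusion extends. Claims add a private increment to a certified component, audit costs depend arbitrarily on the asserted increment, and sanctions are regular, a class containing every concave fine on the overstatement. With three or more claim levels, no such technology makes CEA cheapest at all profiles and estates. Another rule does extend. If costs and sanctions are proportional to the increment, then on any claim set, division in proportion to increments is uniquely cheapest at every profile among all efficient, claim-bounded rules. When the increments form an interval, this is the only case in which a continuous rule is cheapest at all profiles and estates.
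\end{abstract}

\section{Introduction}

A claims rule says how to share an estate that cannot meet every claim on it \citep{ONeill1982,Thomson2019}. If claims must be verified, rules also differ in what they cost to enforce. \citet{Ertemel2026} uses this cost to select a rule. In his model each claim is a certified amount $L$, possibly raised by one fixed increment, and the authority audits and fines so that honesty is a dominant strategy. Among efficient, claim-bounded rules that treat equals equally, constrained equal awards (CEA) alone needs the fewest audits at every profile. He leaves richer claim spaces and heterogeneous sanctions open.

Write claims as $L+r_i$, awards as $L+x_i$, and let $R>0$ be what is left of the estate after $L$ is set aside for everyone. When the increments exceed $R$ in total, two candidates are
\[
 x_i=\min\{r_i,\lambda\}\quad\text{with }\sum_j\min\{r_j,\lambda\}=R,
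 \qquad\text{and}\qquad
 x_i=\frac{R\,r_i}{\sum_jr_j}.
\]
The first is CEA. The second, denoted $P$, divides in proportion to increments and is the classical proportional rule when $L=0$.\footnote{Applying a rule to what remains above a baseline is a standard construction \citep{Hougaard2013}. \citet{Bandyopadhyay2026} axiomatize rules that combine an egalitarian guarantee with proportional division. The proportional benchmark in \citet{Ertemel2026} divides in proportion to total claims and differs from $P$ when $L>0$.} With a single possible increment the two coincide. The binary theorem therefore cannot tell which of them it supports.

Once claims vary in size, one must also say how audit costs and sanctions vary with them. We call these two schedules a \emph{technology} and do not fix it in advance. A rule is \emph{audit-minimal} if no efficient, claim-bounded rule is cheaper to enforce at any profile and any estate. We ask which rules are audit-minimal for \emph{some} technology. Audit costs are arbitrary. Sanctions must be \emph{regular}, which allows flat, proportional and capped fines, and more generally any concave fine on the overstatement.

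We obtain three answers. First, if there are at least three claim levels, no regular technology makes CEA audit-minimal. Second, if costs and sanctions are proportional to the increment, then $P$ is the unique audit-minimal rule, for any number of claimants and any set of increments. This contains the binary theorem and shows that its equal-treatment axiom is redundant. Third, if the increments form an interval, no other continuous rule is audit-minimal for any regular technology, and $P$ is audit-minimal for no other regular technology. Two-claimant examples show that continuity, the interval, and the variation of the estate are each needed.

The closest work is \citet{Ertemel2026}, from whom we take the model, the criterion, and the device of auditing everyone or no one. \citet{Zumer2026} also study strategic claims of arbitrary size. Their claimants pay linear costs for supporting true and false claims, there are no audits, and a member of the Talmud family is truthful for the widest range of cost rates. The classical strategic argument for proportionality is immunity to merging and splitting \citep{ONeill1982}; here claimants can do neither. Fines proportional to the misreport go back to \citet{AllinghamSandmo1972}. Work on costly verification typically optimizes a mechanism for a given prior and a given technology \citep{Townsend1979,BorderSobel1987,BenPorath2014,Mylovanov2017}, while we seek optimality at every profile and let the technology vary.

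The lower bound in the binary theorem comes from one liar among honest opponents. Ours comes from the state in which everyone lies. Efficiency then passes the award of a detected liar to the undetected ones, so a partial audit creates gains that further audits must deter. Auditing everyone or no one avoids this loss, but it is cheapest only if awards are proportional to sanctions. As the estate approaches the total claim, awards must also approach claims. The two requirements are compatible at every estate only if sanctions are proportional to increments.

\section{Model}

There are $n\ge2$ claimants, a certified component $L\ge0$, and a nonempty set $\D\subseteq(0,\infty)$ of possible positive increments. Claimant $i$ has a true increment $c_i$ and reports $r_i$, both in $\D\cup\{0\}$. The estate $nL+R$ is public, and $R$ ranges over $(0,\infty)$. Let $\Hh(r)\equiv\{i:r_i>0\}$.

We measure awards net of $L$. A \emph{rule} $F$ assigns to each $(r,R)$ a vector that is claim bounded and efficient:
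\[
 -L\le F_i(r,R)\le r_i,\qquad \sum_iF_i(r,R)=\min\Bigl\{R,\sum_ir_i\Bigr\}.
\]
A rule need not treat equals equally or pay the certified component in full. Every rule pays claims in full when $\sum_ir_i\le R$. We omit $R$ when it is fixed. With $\rho(S)\equiv R/\max\{R,S\}$, the rule $P$ is $P_i(r)=r_i\,\rho(\sum_jr_j)$.

A \emph{technology} specifies a cost $\kappa(a)>0$ of auditing a report $a\in\D$ and a sanction $p(a,t)>0$ for reporting $a$ when the truth is $t<a$. It does not depend on $R$. Write $\pi(a)\equiv p(a,0)$ and $\pi(0)\equiv0$.

\begin{definition}[Regular and ad valorem technologies]
A technology is \emph{regular} if $\pi$ is nondecreasing and, for all $t<a$ in $\D$,
\begin{equation}\label{eq:regular}
 p(a,t)\ \ge\ \max\bigl\{(1-t/a)\,\pi(a),\ \pi(a)-\pi(t)\bigr\}.
\end{equation}
It is \emph{ad valorem} if $\kappa(a)=ka$ and $\pi(a)=\gamma a$ on $\D$ for some constants $k,\gamma>0$.
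\end{definition}

Regularity keeps partial lies from being punished too lightly relative to total ones; \eqref{eq:regular} holds trivially for $t=0$. It is satisfied by $p(a,t)=\psi(a-t)$ for every positive, nondecreasing, concave $\psi$, and by $p(a,t)=\psi(a)$ for every positive, nondecreasing $\psi$. If $\D$ is a singleton, as in \citet{Ertemel2026}, every technology is regular and ad valorem.

For a given $R$, an \emph{audit policy} $\alpha$ maps each $r$ to a distribution $\alpha(\cdot\mid r)$ over sets $A\subseteq\Hh(r)$. The members of the drawn set are audited simultaneously. An audit replaces $r_i$ by $\min\{r_i,c_i\}$ and, if $r_i>c_i$, imposes the sanction $p(r_i,c_i)$. The rule is then applied to the corrected profile, and sanctions are not added to the estate. A claimant maximizes her expected award less her sanction. The policy makes $F$ \emph{dominant-strategy incentive compatible} (DSIC) if reporting $c_i$ is optimal for every $i$, $c$ and $r_{-i}$.

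Let $q_i$ be the probability that $i$ is audited at $r$. The \emph{cost} of $\alpha$ at $r$ is $N_\alpha(r)\equiv\sum_{i\in\Hh(r)}\kappa(r_i)q_i$. Let $A_F(r,R)$ be the infimum of $N_\alpha(r)$ over the policies that make $F$ DSIC, and $+\infty$ if there are none.

\begin{definition}[Audit-minimality]
A rule $F$ is \emph{audit-minimal} if $A_F(r,R)\le A_G(r,R)$ for all rules $G$, all profiles $r$, and all $R>0$.
\end{definition}

Several of our policies are \emph{nested}: the authority draws $v$ uniformly from $[0,1]$ and audits $i$ if $v<q_i$. A nested policy is determined by its marginals. A zero report always has $q_i=0$.

\section{Results}

For $A\subseteq\Hh(r)$, let $r^A$ be $r$ with the entries in $A$ set to zero.

\begin{lemma}[Joint floor]\label{lem:joint}
If $A_F(r)<\infty$, there is a distribution $\alpha$ over subsets of $\Hh(r)$ with cost $A_F(r)$ such that
\begin{equation}\label{eq:joint}
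 \sum_A\alpha(A)\,F_i(r^A)\ \le\ \pi(r_i)\,q_i\qquad\text{for all }i\in\Hh(r).
\end{equation}
\end{lemma}

\begin{proof}
Take a DSIC policy. Suppose all true increments are zero and the others report $r_{-i}$. Honesty gives $i$ at most $0$ by claim boundedness. Reporting $r_i$ gives the left side of \eqref{eq:joint} minus the right side. So every DSIC policy satisfies \eqref{eq:joint} at $r$. The distributions satisfying \eqref{eq:joint} form a compact set, so a minimizing sequence has a limit point in it.
\end{proof}

\begin{theorem}[Audit-minimality of proportional division]\label{thm:prop}
Let the technology be regular and ad valorem, let $\D$ be arbitrary, and fix $R>0$. Let $\alpha^*$ audit all of $\Hh(r)$ with probability
\[
 q^*(S)\equiv\frac{\rho(S)}{\rho(S)+\gamma},\qquad\text{where }S=\sum_ir_i,
\]
and nobody otherwise. Then $\alpha^*$ makes $P$ DSIC. For every rule $F$ and every profile $r$,
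\[
 A_F(r)\ \ge\ A_P(r)=N_{\alpha^*}(r)=kS\,q^*(S),
\]
with equality only if $F(r)=P(r)$. In particular, $P$ is the unique audit-minimal rule.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Assume $A_F(r)<\infty$ and take $\alpha$ from Lemma~\ref{lem:joint}. Let $T=\sum_{i\in A}r_i$ be the random amount audited, so that $A_F(r)=k\,\mathbb E[T]$. At $r^A$ the claimants outside $\Hh(r)$ receive at most zero. Those inside therefore receive at least $\min\{R,S-T\}$ together. Summing \eqref{eq:joint} gives
\begin{equation}\label{eq:sum}
 \gamma\,\mathbb E[T]\ \ge\ \mathbb E\bigl[\min\{R,S-T\}\bigr]\ \ge\ \rho(S)\bigl(S-\mathbb E[T]\bigr),
\end{equation}
which is $\mathbb E[T]\ge Sq^*(S)$.

\emph{Equality.} If $S\le R$, all rules agree at $r$. If $S>R$, then $\min\{R,z\}>\rho(S)z$ for $0<z<S$. Equality in \eqref{eq:sum} thus forces $\alpha$ to audit everyone in $\Hh(r)$ with probability $q^*(S)$ and nobody otherwise. Now \eqref{eq:joint} reads $(1-q^*(S))F_i(r)\le\gamma r_iq^*(S)$, that is, $F_i(r)\le P_i(r)$. This inequality also holds outside $\Hh(r)$. Both vectors sum to $R$, so they are equal.

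\emph{Incentives.} Fix a claimant. Let $b$ be the sum of the others' reports and $b'\le b$ this sum after they are all audited. Note that $(1-q^*)\rho=\gamma q^*$. A report $t$ that does not exceed her true increment yields
\[
 V(t)=t\,q^*(t+b)\bigl[\gamma+\rho(t+b')\bigr]=
 \begin{cases}
 \dfrac{(1+\gamma)R\,t}{R+\gamma\max\{R,t+b\}}&\text{if }t+b'\le R,\\[3mm]
 R\cdot\dfrac{t}{t+b'}\cdot\dfrac{R+\gamma(t+b')}{R+\gamma(t+b)}&\text{if }t+b'\ge R.
 \end{cases}
\]
Both expressions are nondecreasing in $t$, and they agree at $t+b'=R$. Understating is therefore unprofitable, even though it makes an audit of the others more likely.

Now let type $t$ report $a>t$, and put $q=q^*(a+b)$. By \eqref{eq:regular}, $p(a,t)\ge\gamma(a-t)$. Her payoff is
\[
 (1-q)\,a\,\rho(a+b)+q\bigl[t\rho(t+b')-p(a,t)\bigr]\ \le\ t\,q\bigl[\gamma+\rho(t+b')\bigr]\ \le\ V(t),
\]
because $q^*$ is nonincreasing. So $\alpha^*$ makes $P$ DSIC, and its cost meets the lower bound.
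\end{proof}

When $\D=\{D\}$, $P$ is CEA and Theorem~\ref{thm:prop} gives the characterization of \citet{Ertemel2026}, now among all rules. Equal treatment of equals becomes a consequence of minimizing audits.

For the converse we solve the problem with two active claimants under an arbitrary regular technology. Call $r$ a \emph{scarce pair} if exactly two reports are positive, labeled $r_1$ and $r_2$, and $R<r_1+r_2$. Throughout, $\{i,j\}=\{1,2\}$, $\kappa_i\equiv\kappa(r_i)$, $\pi_i\equiv\pi(r_i)$ and $u_i\equiv\min\{r_i,R\}$. Note that $u_1+u_2>R$. The divisions of $R$ between the two claimants form the segment
\[
 Y\equiv\{y\in\mathbb R^2:\ y_1+y_2=R,\ 0\le y_i\le u_i\}.
\]
Its endpoint $y^i$, defined by $y^i_i=u_i$, gives $i$ \emph{priority}. The point $y^w\equiv R\,(\pi_1,\pi_2)/(\pi_1+\pi_2)$ divides in proportion to sanctions and may lie outside $Y$. Say that $i$ \emph{leads} at $y\in Y$ if $y_i/\pi_i\ge y_j/\pi_j$. In that case define
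\begin{equation}\label{eq:qhat}
 \widehat q_i(y)\equiv\frac{y_i}{y_i+\pi_i},\qquad
 \widehat q_j(y)\equiv\frac{y_j+\widehat q_i(y)\,(u_j-y_j)}{u_j+\pi_j}.
\end{equation}
These two formulas satisfy $\widehat q_j\le\widehat q_i$ exactly when $i$ leads, with equality exactly when both lead. The definition is therefore unambiguous. Let $K(y)\equiv\kappa_1\widehat q_1(y)+\kappa_2\widehat q_2(y)$. Substituting $y_j=R-y_i$ and $(1-\widehat q_i)y_i=\pi_i\widehat q_i$ shows that, where $i$ leads,
\begin{equation}\label{eq:K}
 K(y)=\frac{\kappa_jR}{u_j+\pi_j}+\sigma_i\,\frac{y_i}{y_i+\pi_i},
 \qquad
 \sigma_i\equiv\kappa_i-\kappa_j\,\frac{\pi_i+R-u_j}{\pi_j+u_j}.
\end{equation}
Thus $K$ is monotone on each side of $y^w$ and attains its minimum in $\{y^1,y^2,y^w\}\cap Y$. If $\sigma_1\sigma_2\ne0$, it has no other minimizers.

\begin{lemma}[Pair floor]\label{lem:pair}
Fix a scarce pair, $y\in Y$, and $x\in\mathbb R^2$ with $x\ge y$. Suppose a distribution $\alpha$ over subsets of $\{1,2\}$ satisfies
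\begin{equation}\label{eq:pair}
 \alpha(\emptyset)\,x_i+\alpha(\{j\})\,u_i\ \le\ \pi_iq_i\qquad(i=1,2).
\end{equation}
Then its cost is at least $K(y)$, with equality only if $x=y$.
\end{lemma}

\begin{proof}
Let claimant 1 lead at $y$, and write $\alpha_0,\alpha_1,\alpha_2$ for the probabilities of $\emptyset,\{1\},\{2\}$. We have $\alpha_0+\alpha_2=1-q_1$, $\alpha_0+\alpha_1=1-q_2$, and hence $\alpha_1=q_1-q_2+\alpha_2$. With these identities, \eqref{eq:pair} becomes
\begin{equation}\label{eq:rearranged}
\begin{aligned}
 (y_1+\pi_1)\,q_1&\ \ge\ y_1+\alpha_2(u_1-y_1)+\alpha_0(x_1-y_1),\\
 (u_2+\pi_2)\,q_2&\ \ge\ y_2+q_1(u_2-y_2)+\alpha_2(u_2-y_2)+\alpha_0(x_2-y_2).
\end{aligned}
\end{equation}
All terms on the right are nonnegative. So $q_1\ge\widehat q_1(y)$, and then $q_2\ge\widehat q_2(y)$. If the cost is $K(y)$, both bounds are tight and the last two terms of each line vanish. Since $u_1+u_2>y_1+y_2$, this gives $\alpha_2=0$. Then $\alpha_0=1-\widehat q_1(y)>0$, and so $x=y$.
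\end{proof}

To use this floor against a candidate rule, we need competitors that reach it and are DSIC at all profiles.

\begin{lemma}[Attainment]\label{lem:attain}
Let the technology be regular. For every scarce pair $r$ and every $y\in\{y^1,y^2,y^w\}\cap Y$, some rule $G$ has $A_G(r)\le K(y)$. If $r_1$ is the only positive report, some rule $G$ has $A_G(r)\le\kappa_1u_1/(u_1+\pi_1)$.
\end{lemma}

\begin{proof}
In both constructions, claimants 1 and 2 share $\min\{R,r_1+r_2\}$, and their awards and audits depend only on their own two reports. Claimants $3,\dots,n$ are served in order from the remainder and are always audited when they report a positive increment. Such a claimant cannot affect the amount left for her, and any overstatement is corrected and fined. Honesty is thus optimal for her, and she adds no cost at the profiles in the statement. We define nested audits for claimants 1 and 2 at an arbitrary profile $r$.

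\emph{Priority.} Let $G_1=\min\{r_1,R\}$ and $G_2=\min\{r_2,R-G_1\}$. Put $\bar Z_1(v)=R$. Put $\bar Z_2(v)=R$ for $v<q_1$ and $\bar Z_2(v)=R-G_1$ otherwise. For $r_i>0$, first for $i=1$ and then for $i=2$, let $q_i\in[0,1]$ be the unique solution of
\begin{equation}\label{eq:priority}
 \pi(r_i)\,q_i=\int_{q_i}^1\min\{r_i,\bar Z_i(v)\}\,dv.
\end{equation}
After the draw $v$ and the corrections, the amount $Z_i(v)$ available to $i$ is at most $\bar Z_i(v)$ and does not depend on her report. Understating therefore cannot help. If type $t$ reports $a>t$, her gain over honesty is
\[
 \int_{q_i}^1\bigl[\min\{a,Z_i(v)\}-\min\{t,Z_i(v)\}\bigr]dv-q_i\,p(a,t)
 \ \le\ q_i\bigl[(1-t/a)\pi(a)-p(a,t)\bigr]\ \le\ 0.
\]
Here we used $\min\{t,Z\}\ge(t/a)\min\{a,Z\}$, then \eqref{eq:priority} and \eqref{eq:regular}. So the policy is DSIC.

Whenever $r_1>0$ we have $q_1=u_1/(u_1+\pi_1)$, which proves the last claim of the lemma. At a scarce pair the awards are $y=y^1$. If $q_2\le q_1$, then \eqref{eq:priority} reads $\pi_2q_2=(q_1-q_2)u_2+(1-q_1)y_2$, which is \eqref{eq:qhat} with claimant 1 leading. If $q_2>q_1$, it reads $\pi_2q_2=(1-q_2)y_2$. This is \eqref{eq:qhat} with claimant 2 leading, because $y_1=u_1$. In both cases the cost is $K(y^1)$. Exchanging the labels gives $K(y^2)$.

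\emph{Division by sanctions.} Use the weighted equal awards rule \citep[cf.][]{Moulin2000} with weights $\pi(r_i)$:
\[
 G_i=\min\Bigl\{r_i,\ \max\Bigl\{\frac{R\,\pi(r_i)}{\pi(r_1)+\pi(r_2)},\,R-r_j\Bigr\}\Bigr\},
 \qquad q_i=\frac{G_i}{G_i+\pi(r_i)},
\]
with $G_i=q_i=0$ if $r_i=0$. The two awards sum to $\min\{R,r_1+r_2\}$. At a scarce pair with $y^w\in Y$, they equal $y^w$ and the cost is $K(y^w)$. The award $G_i$ is nondecreasing in $r_i$ and nonincreasing in $r_j$. If $r_i>0$ and $q_i<q_j$, then $G_i=r_i$. Indeed, this is automatic when $r_1+r_2\le R$, and otherwise $q_i<q_j$ means that $G_i$ is below the first term of the maximum. Hence an unaudited claimant never gains from the correction of her opponent.

Consider claimant 1; the case of claimant 2 is symmetric. Let her opponent report $b$, which an audit would turn into $b'\le b$. Write $\ell(t)=G_1(t,b)$ and $h(t)=G_1(t,b')\ge\ell(t)$. Let $\beta(t)$ be the opponent's audit probability at $(t,b)$. The functions $\ell$ and $h$ are nondecreasing, and $\beta$ is nonincreasing. A report $t$ that does not exceed her true increment yields
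\begin{equation}\label{eq:V}
 V(t)=\ell(t)+\beta(t)\bigl(h(t)-\ell(t)\bigr).
\end{equation}
Let $t<t'$. If $\ell(t)=h(t)$, then $V(t)=\ell(t)\le\ell(t')\le V(t')$. Otherwise $(t,b)$ and $(t',b)$ are both scarce pairs. At such pairs $G_2=R-\ell$, so
\[
 V=h-\frac{(h-\ell)\,\pi(b)}{R+\pi(b)-\ell}.
\]
This expression is nondecreasing in both $\ell$ and $h$ on $[0,R]^2$. Again $V(t)\le V(t')$, and understating is unprofitable.

Let type $t$ report $a>t$ and be audited with probability $q$. Put $\theta=\min\{t/a,\pi(t)/\pi(a)\}$. The formula for $G_1$ gives $\ell(t)\ge\theta\ell(a)$. Together with \eqref{eq:regular}, this gives
\[
 (1-q)\bigl(\ell(a)-\ell(t)\bigr)\le(1-\theta)(1-q)\ell(a)=(1-\theta)\,q\,\pi(a)\le q\,p(a,t).
\]
Her payoff is therefore at most
\[
 (1-q)\ell(a)+q\bigl(\ell(t)-p(a,t)\bigr)+\beta(a)\bigl(h(t)-\ell(t)\bigr)\ \le\ V(t).\qedhere
\]
\end{proof}

\begin{theorem}[Priority or proportionality]\label{thm:dichotomy}
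Let the technology be regular, and let $F$ be audit-minimal and continuous in $R$. Let $r$ have exactly two positive reports, $r_1$ and $r_2$. Then one of the following holds:
\begin{enumerate}[label=(\alph*)]
 \item\label{it:priority} the same claimant has priority at every $R<r_1+r_2$;
 \item\label{it:prop} $\kappa_1/r_1=\kappa_2/r_2$, $\pi_1/r_1=\pi_2/r_2$, and $F(r,R)=P(r,R)$ for every $R$.
\end{enumerate}
If $r_1=r_2$, then \ref{it:prop} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: one positive report.} Suppose only $i$ reports a positive increment. The others receive at most zero, so $F_i\ge u_i$. Lemma~\ref{lem:joint} gives a cost of at least $\kappa_iF_i/(F_i+\pi_i)$. By Lemma~\ref{lem:attain} and audit-minimality, the cost is at most $\kappa_iu_i/(u_i+\pi_i)$. Hence $F_i=u_i$, and everyone else receives exactly zero.

\emph{Step 2: $F$ minimizes $K$.} Fix $R<r_1+r_2$ and let $x=(F_1(r),F_2(r))$. Lemma~\ref{lem:attain} and audit-minimality give $A_F(r)\le\min_YK$. In particular, some policy makes $F$ DSIC. If $c=r$, claimant $i$ obtains zero by reporting zero, by Step 1, so $x_i\ge0$. Also $x_i\le r_i$ and $x_1+x_2\ge R$. Thus $y\equiv Rx/(x_1+x_2)$ lies in $Y$ and satisfies $y\le x$. By Step 1, \eqref{eq:joint} takes the form \eqref{eq:pair}. Lemma~\ref{lem:pair} now yields
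\[
 K(y)\le A_F(r)\le\min_YK\le K(y).
\]
So $x=y$, and this point minimizes $K$ on $Y$. If $r_1=r_2$, then $\sigma_1=\sigma_2=\kappa_1(2u_1-R)/(\pi_1+u_1)>0$. The only minimizer is then $y^w=(R/2,R/2)$, which proves the last claim.

\emph{Step 3: varying the estate.} Regard $x,y^1,y^2,y^w$ as continuous functions of $R\in(0,r_1+r_2)$. The equation $\sigma_i=0$ has at most one solution with $R\le r_j$ and at most one with $R\ge r_j$. Outside finitely many estates, therefore, $x\in\{y^1,y^2,y^w\}\cap Y$. Let
\[
 R^*\equiv(\pi_1+\pi_2)\min\{r_1/\pi_1,\ r_2/\pi_2\}\ \le\ r_1+r_2.
\]
On $(0,R^*)$ the three points are distinct. On $[R^*,r_1+r_2)$, the point $y^w$ is an endpoint of $Y$ or lies outside it, and $y^1\ne y^2$. By continuity and connectedness, $x$ follows a single one of the three curves on the first interval. It follows a single one of $y^1,y^2$ on the second, if that interval is nonempty. If $x=y^i$ on the first interval, continuity at $R^*$ gives \ref{it:priority}.

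Suppose instead that $x=y^w$ on $(0,R^*)$. There $y^w$ is an interior minimizer of $K$, so \eqref{eq:K} gives $\sigma_1,\sigma_2\ge0$. As $R\to0$, $\sigma_i\to\kappa_i-\kappa_j\pi_i/\pi_j$. Hence
\begin{equation}\label{eq:ratio}
 \kappa_1/\pi_1=\kappa_2/\pi_2.
\end{equation}
Assume for a contradiction that $r_1/\pi_1<r_2/\pi_2$. Then $r_1<R^*<r_1+r_2$ and $y^w=y^1$ at $R^*$, so $x=y^1$ on $[R^*,r_1+r_2)$. For $R>R^*$, claimant 2 leads on all of $Y$, and \eqref{eq:ratio} gives
\[
 \sigma_2=\kappa_2-\kappa_1\,\frac{\pi_2+R-r_1}{\pi_1+r_1}=\frac{\kappa_1(R^*-R)}{\pi_1+r_1}<0.
\]
The only minimizer of $K$ is then $y^2$, contradicting Step 2. The case $r_1/\pi_1>r_2/\pi_2$ is symmetric. So $r_1/\pi_1=r_2/\pi_2$, $R^*=r_1+r_2$, and $y^w$ is the proportional division. With \eqref{eq:ratio}, this is \ref{it:prop}.
\end{proof}

\begin{theorem}[Scope of the enforcement foundation]\label{thm:main}
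Let the technology be regular.
\begin{enumerate}[label=(\roman*)]
 \item\label{it:cea} If $\D$ has at least two elements, CEA is not audit-minimal.
 \item\label{it:only} If $\D$ is an interval, a rule $F$ that is continuous in $(r,R)$ is audit-minimal if and only if the technology is ad valorem and $F=P$.
\end{enumerate}
\end{theorem}

\begin{proof}
CEA is continuous in $R$. With two positive increments $a<b$ and $R<a$, it gives each claimant $R/2$. This is neither priority nor proportional division, so Theorem~\ref{thm:dichotomy} gives \ref{it:cea}.

In \ref{it:only}, sufficiency is Theorem~\ref{thm:prop}. For necessity, let $s(a,b)$ be claimant 1's share of $R=\min\{a,b\}$ at the profile $(a,b,0,\dots,0)$. The function $s$ is continuous on $\D^2$. By Theorem~\ref{thm:dichotomy}, either $s(a,b)\in\{0,1\}$, or alternative \ref{it:prop} holds and $s(a,b)=a/(a+b)$. These conditions split the connected set $\D^2$ into two disjoint relatively closed sets, and the second contains the diagonal. So \ref{it:prop} holds for all $a,b\in\D$, and the technology is ad valorem. Theorem~\ref{thm:prop} then gives $F=P$.
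\end{proof}

The argument for \ref{it:cea} also excludes the Talmud and random arrival rules applied to increments, since both split small estates equally between two claimants. Constrained equal losses on increments is excluded as well: for $R$ just below $a+b$, it imposes equal positive losses on unequal claims.

Two numerical cases with $n=2$ and $L=0$ show the role of lying opponents. First take the flat technology $\kappa\equiv1$, $p\equiv2$, with $r=(1,6)$ and $R=5$. CEA awards $(1,4)$ and needs at least $1/3+2/3=1$ audit. Priority for the larger claim awards $(0,5)$ and needs only $5/21+5/7=20/21$. The smaller claimant can then profit only when the larger one is caught, so she is cheap to deter.

Next take $\kappa(a)=a$ and $p(a,t)=a-t$, with $r=(1,3)$ and $R=2$. Enforcing $P$ costs $4/3$. CEA awards $(1,1)$, and deterring a lone liar would call for audit probabilities $(1/2,1/4)$, at the lower cost $5/4$. But when claimant 1 is caught, claimant 2 receives the whole estate. Her audit probability must rise to $3/10$, and CEA costs at least $7/5$. The lone-liar bound that settles the binary case would rank these two rules in the wrong order.

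The remaining hypotheses of Theorem~\ref{thm:main} cannot simply be dropped.

\begin{proposition}[Role of the hypotheses]\label{prop:sharp}
Let $n=2$ and $L=0$, and let the sanction be a constant $p$.
\begin{enumerate}[label=(\alph*)]
 \item\label{it:disc} Let $\D=(0,\infty)$ and $\kappa\equiv1$. At scarce pairs, divide equally if $R\le2\min\{r_1,r_2\}$ and give the larger claim priority otherwise. This discontinuous rule is audit-minimal.
 \item\label{it:finite} Let $\D=\{a,b\}$ with $a<b$ and $\kappa(b)/\kappa(a)<p/(p+a)$. The continuous rule that gives the larger claim priority and splits ties equally is audit-minimal.
 \item\label{it:fixed} Fix $R$ and any $\D$. Let $\kappa(a)=(p+m)/(p+R-m)$, where $m=\min\{a,R/2\}$. At this one estate, CEA has the least cost at every profile.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $L=0$, every rule gives zero to a zero report. By Lemmas~\ref{lem:joint} and~\ref{lem:pair}, any rule $F$ costs at least $K(F(r))$ at a scarce pair. At all other profiles, \eqref{eq:joint} requires $q_i\ge u_i/(u_i+p)$ whatever the rule. We first show that nested audits with marginals $\widehat q_i(F(r))$ at scarce pairs, and $u_i/(u_i+p)$ elsewhere, are DSIC whenever each $F_i$ is nondecreasing in $r_i$.

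By efficiency, such an $F_i$ is nonincreasing in $r_j$. Define $b,b',\ell,h,\beta,V$ for $F$ as in \eqref{eq:V}, and let $u_2=\min\{b,R\}$. At scarce pairs, \eqref{eq:qhat} expresses $\beta$ as a continuous function of $\ell\in[R-u_2,R]$:
\[
 1-\beta=\frac{p}{R+p-\ell}\quad(\ell\le R/2),
 \qquad
 1-\beta=\frac{p\,(2\ell+p-R+u_2)}{(\ell+p)(u_2+p)}\quad(\ell\ge R/2).
\]
Both expressions increase with $\ell$. Moreover, for fixed $h\le R$, the product $(1-\beta)(h-\ell)$ is nonincreasing in $\ell\le h$. On the first range this is immediate. On the second, $\ell\ge R-u_2$ bounds its logarithmic derivative by $1/(\ell+p)-1/(h-\ell)$, which is negative because $h-\ell\le\ell$. So $V=h-(1-\beta)(h-\ell)$ is nondecreasing in $\ell$ and $h$. As in Lemma~\ref{lem:attain}, understating is unprofitable.

The chosen marginals satisfy \eqref{eq:joint} with equality; at scarce pairs this follows from \eqref{eq:rearranged}. So what a liar expects to collect while unaudited is at most her expected sanction. Type $t$ reporting $t'>t$ thus obtains at most $\ell(t)+\beta(t')(h(t)-\ell(t))$. If $h(t)=\ell(t)$, this equals $V(t)$. Otherwise both profiles are scarce pairs, so $\beta(t')\le\beta(t)$ and it is at most $V(t)$.

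The three rules are nondecreasing in own claims. It remains to check that they minimize $K$ at scarce pairs, where we take $r_1\le r_2$. If $r_1\ge R/2$ and $\kappa_1=\kappa_2$, then $\sigma_i=\kappa_i(2u_j-R)/(p+u_j)\ge0$, and equal division is a minimizer. This covers $r_1\ge R/2$ in \ref{it:disc} and \ref{it:fixed}, and ties in \ref{it:finite}. If $r_1<R/2$, claimant 2 leads on all of $Y$. In \ref{it:disc} we then have $\sigma_2<0$, so $y^2$ is the minimizer. In \ref{it:fixed} we have $\sigma_2=0$, so $K$ is constant. Finally, at the pair $(a,b)$ in \ref{it:finite}, $\sigma_2\le\kappa(b)-\kappa(a)p/(p+a)<0$. Also $\sigma_1>0$, since $u_2>R/2$ and $\kappa(b)<\kappa(a)$. So $K$ increases with $y_1$, and $y^2$ is the minimizer.
\end{proof}

Our last result concerns expected cost. For an estate $R$ and a finitely supported prior $\mu$ over true profiles, let $C_F(\mu,R)$ be the infimum of $\mathbb E_{c\sim\mu}[N_\alpha(c)]$ over the policies that make $F$ DSIC. Call $F$ \emph{prior-free optimal} if it minimizes $C_F(\mu,R)$ among all rules for every $\mu$ and $R$.

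\begin{corollary}[Prior-free optimality]\label{cor:prior}
Let the technology be regular. If it is ad valorem, $P$ is the unique prior-free optimal rule. If $\D$ has at least two elements, CEA is not prior-free optimal. If $\D$ is an interval and the technology is not ad valorem, no continuous rule is prior-free optimal.
\end{corollary}

\begin{proof}
Under an ad valorem technology, the single policy $\alpha^*$ meets the lower bound of Theorem~\ref{thm:prop} at every profile, so $P$ is prior-free optimal. Degenerate priors show that every prior-free optimal rule is audit-minimal. The rest follows from Theorems~\ref{thm:prop} and~\ref{thm:main}.
\end{proof}

\section{Conclusion}

The binary enforcement foundation for CEA has an exact extension to arbitrary claims, and the rule in that extension is proportional division of the increments. CEA shares its optimality only because the two rules agree when there is one increment. A third claim level removes the optimality of CEA across estates under every regular technology. On an interval of increments, a continuous rule can be cheapest everywhere only if awards above the certified component, audit costs and sanctions for unfounded claims are all proportional to the increment.

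These conclusions concern deterministic rules, audit costs that are linear in the audit probability, and audits that are perfect, one-sided and simultaneous. They do not cover sanctions that violate \eqref{eq:regular}, such as strictly convex fines on the overstatement. The examples in Proposition~\ref{prop:sharp} have two claimants, and we do not know whether such exceptions persist for every $n$.

\end{document}
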